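\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hR}{\hat{\mathcal{R}}_n}
\newcommand{\Rs}{\mathcal{R}_*}
\newcommand{\bt}{\bar\tau}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Descent Can Take Exponentially Long\\ on Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time gradient descent (GD) is studied for residual networks of depth $L$ whose inner weights start from Gaussian values and whose outer weights start from zero. A fixed data set of three unit vectors is exhibited, with a linear vector-valued target and a well-conditioned kernel matrix, on which the ReLU network does worse than the zero function until time $\exp(L^c)$, with high probability. The associated random feature model fits the same data on the time scale $1/L$. The lower bound holds for every width of the residual blocks, survives zero-padding of the input to dimension $L^{0.99}$, and does not depend on whether the inner weights are trained. It also holds on an open set of data. It follows that the expected training time on three Gaussian samples is at least $\exp(L^c)$, and that early stopping can fail for a target in the reproducing kernel Hilbert space of the initialization. A second example has scalar output and the absolute value as activation. Thus the convergence and generalization rates that E, Ma, Wang and Wu proved for networks with long skip-connections do not extend to residual networks in general.
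\end{abstract}

\section{Introduction}
Two questions about the training of deep residual networks (ResNets) are considered here:
\begin{enumerate}
\item If the kernel matrix of the data is well conditioned and the network is deep enough, must GD fit the data quickly?
\item When the infinitely deep network is held back by a symmetry, does the randomness of the initialization, or a small change of the data, release it in polynomial time?
\end{enumerate}
Both are answered in the negative. In our examples a perturbation of size $\mu$ needs time at least $\exp(\mu^{-c})$ to take effect, in the natural time unit $1/L$. The random initialization of a network of depth $L$ acts as a perturbation whose size is a negative power of $L$. So the lower bound grows as the network is made deeper.

For wide networks in the kernel regime, GD converges at an exponential rate \cite{ALS,DLLWZ}. E, Ma, Wang and Wu \cite{EMWW} showed that depth can take the place of width in a model with long skip-connections, and conjectured that similar results hold for ResNets. For ResNets outside the kernel regime, the general convergence results are conditional. They assume that the parameters converge \cite{LMLLY,DCLW}, or that the initial risk is small relative to the scaling of the model \cite{BPV22,BPV24,MWSB}. The recent theorem of Zhang and Peyr\'e on linear ResNets assumes that the residual maps stay bounded \cite{ZP}. Escape to infinity is a recognized obstacle \cite{GS}, and Barboni, Peyr\'e and Vialard \cite{BPV22} leave the case of large initial risk as an open question. Chizat \cite{Chizat} proved that, over a fixed training horizon, a randomly initialized ResNet of any block width approaches its infinite-depth limit.

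The closest negative results concern linear networks. Bartlett, Helmbold and Long \cite{BHL} showed that GD started exactly at the identity fails on symmetric targets with a negative eigenvalue. Our target $x\mapsto -x$ is of this kind. Their obstruction is an exact symmetry, which random weights destroy. Shamir \cite{Shamir} proved an exponential lower bound under random initialization for linear networks of width one, where the output has to pass through zero. In higher dimensions the output can go around zero. For that case he reported experiments and left the analysis open. Wide linear networks, and suitably initialized linear ResNets, train in polynomial time \cite{DH,WWM}. Exponentially slow escape from saddle points is also known for purpose-built objectives with a long chain of saddles \cite{DJLJPS}. The bounds below apply to a standard nonlinear architecture with random weights, in any fixed dimension at least two, and they come from a single plateau.

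\subsection{The motivation}
The ResNet considered in \cite{EMWW} is
\begin{equation}\label{eq:resnet}
h^{(0)}=x\in\RR^D,\qquad h^{(l+1)}=h^{(l)}+U^{(l)}\sigma(V^{(l)}h^{(l)}),\quad 0\le l<L,\qquad f(x;\Theta)=Wh^{(L)} .
\end{equation}
Here $U^{(l)}\in\RR^{D\times m}$ and $V^{(l)}\in\RR^{m\times D}$, and $W$ is a fixed matrix with orthonormal rows. In \cite{EMWW} the last coordinate of $x$ is a constant and $W=(0,\dots,0,1)$. Freezing the $V^{(l)}$ at their initial values gives what they call the \emph{compositional random feature model}.

For their model with long skip-connections they proved that $\hR(\Theta_t)\le e^{-L\lambda_nt/2}\hR(\Theta_0)$ once $L$ is polynomially large. Here $\hR$ is the empirical risk and $\lambda_n$ is the least eigenvalue of the kernel matrix. They also proved that stopping at $t=\sqrt n/L$ gives population risk $O(n^{-1/2})$ for suitable targets in the reproducing kernel Hilbert space (RKHS) of the initialization \cite[Theorem 3.2, Corollary 3.5]{EMWW}.

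The following heuristic shows what can go wrong for \eqref{eq:resnet}. Take three unit vectors $\theta_1,\theta_2,\theta_3$ at angles of $120^\circ$, with labels $-\theta_j$. A rotation fits them. At infinite depth, however, symmetry prevents GD from rotating. The network becomes the time-one map of
\[
\dot h=-\tau\psi(h),\qquad \psi(h)=\tfrac13\sum_j\theta_j\,k_0(\theta_j,h),
\]
where $k_0$ is the kernel of the initialization and $\tau$ grows like $\ln(Lt)$. Each sample slides along its own ray toward the origin.

These rays repel nearby trajectories of the forward pass, by a factor polynomial in $t$. One therefore expects any noise to end the collapse in polynomial time. But $k_0(\theta_i,\cdot)$ is convex, and $\theta_i\cdot\theta_j<0$ for $i\ne j$. As a result, a sample that leaves its ray shrinks more slowly, and this \emph{raises} the risk. GD itself then steers the sample back. We will show that perturbations grow at most like a power of $\tau$, that is, like a power of $\ln (Lt)$.

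\subsection{Our contribution}
\begin{itemize}
\item For ReLU and data within distance $\varepsilon$ of the example above, GD stays on a plateau until time $L^{-1}\exp(\min\{L,1/\varepsilon\}^c)$, and the excess risk on the plateau is determined up to constants (Theorem~\ref{thm:A}). The block width $m\ge1$ is arbitrary. Extra coordinates, which remove the topological obstructions for neural ODEs \cite{DDT}, do not help as long as $D\le mL^{1-\gamma}$ for a fixed $\gamma>0$.
\item The same bound holds for the scalar-output model of \cite{EMWW} on two samples, with the activation $|\cdot|$, which belongs to the class allowed there (Theorem~\ref{thm:B}). One of the two inputs has norm about $1/\varepsilon$.
\item Generic data do not restore a polynomial bound. On three Gaussian samples the expected training time is at least $\exp(L^c)$ (Corollary~\ref{cor:random}).
\item There is a distribution with a linear target for which early stopping at any polynomial time gives population risk above $1/2$ (Corollary~\ref{cor:gen}).
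\end{itemize}
These results refute the quantitative form of the conjecture in the settings stated. They do not decide whether a finite network converges eventually. They also leave open the case that combines ReLU, scalar output and normalized inputs.

A direct comparison with the infinite-depth limit loses factors exponential in $\tau$, so it cannot reach these time scales. We use a modulated energy instead. It is the logarithm of the excess risk minus a fixed linear function of the weights, and it obeys a differential inequality with rate $O(1/\tau)$. Modulated energies are a common tool in stability problems for PDEs, and the logarithm of the loss is familiar from the study of homogeneous networks \cite{LL}.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The number of samples $n$ and an exponent $\gamma\in(0,1)$ are fixed. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $n$ and $\gamma$.

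\subsection{Problem setup}
The activation $\sigma$ is either ReLU or the absolute value. Both are $1$-Lipschitz and positively homogeneous. With $f_j=f(x_j;\Theta)$, the empirical risk is
\[
\hR(\Theta)=\frac1{2n}\sum_{j=1}^n|f_j-y_j|^2 .
\]

\paragraph{Initialization}
As in \cite{EMWW}, $U_0^{(l)}=0$ and the entries of the $V_0^{(l)}$ are independent $\mathcal N(0,1/m)$ variables. The associated kernel is
\[
k_0(h,h')=\EE_{g\sim\mathcal N(0,I_D)}[\sigma(g\cdot h)\sigma(g\cdot h')],
\]
and $\lambda_n$ is the least eigenvalue of the matrix $(k_0(x_i,x_j)/n)_{i,j}$.

\paragraph{Gradient descent}
Let $h_j^{(l)}$ be the states of sample $j$, and let $s_j^{(l)}=V^{(l)}h_j^{(l)}$ be its pre-activations. Choose diagonal matrices $\Sigma_j^{(l)}$ whose entries are subgradients of $\sigma$ at the entries of $s_j^{(l)}$. The choice is unique except where a pre-activation vanishes. Back-propagation computes
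\begin{gather}
p_j^{(L)}=W^T(f_j-y_j),\qquad p_j^{(l)}=p_j^{(l+1)}+(V^{(l)})^T\Sigma_j^{(l)}(U^{(l)})^Tp_j^{(l+1)},\label{eq:back}\\
\nabla_{U^{(l)}}\hR=\frac1n\sum_jp_j^{(l+1)}\sigma(s_j^{(l)})^T,\qquad
\nabla_{V^{(l)}}\hR=\frac1n\sum_j\Sigma_j^{(l)}(U^{(l)})^Tp_j^{(l+1)}(h_j^{(l)})^T.\label{eq:grad}
\end{gather}
Since $\sigma(s_j^{(l)})=\Sigma_j^{(l)}s_j^{(l)}$, we have Euler's identity
\begin{equation}\label{eq:euler}
p_j^{(l)}\cdot h_j^{(l)}=(f_j-y_j)\cdot f_j\qquad\text{for all }l.
\end{equation}

Let $\mathcal D(\Theta)$ be the convex hull of the gradients \eqref{eq:grad} over all choices of the $\Sigma_j^{(l)}$. A \emph{GD path} is a locally absolutely continuous curve that starts at $\Theta_0$ and satisfies $\dot\Theta_t\in-\mathcal D(\Theta_t)$ for almost every $t$. For the compositional random feature model only the $U$-components are used. The map $\mathcal D$ is upper semicontinuous with compact convex values. Hence GD paths exist, and every limit of discrete GD as the step size tends to zero is one \cite{AC}. Clarke subgradient flows are also included \cite{BP}.

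Along an absolutely continuous curve, at almost every time, each vanishing pre-activation has derivative zero. So the chain rule holds with every choice of the $\Sigma_j^{(l)}$, and GD paths satisfy
\begin{equation}\label{eq:dissip}
\frac{d}{dt}\hR(\Theta_t)=-|\dot\Theta_t|^2\qquad\text{for almost every }t.
\end{equation}
In particular they exist for all time. We write $\bar p_j^{(l)}$ for the convex combination of the $p_j^{(l)}$ that corresponds to $\dot\Theta_t$. The first formula in \eqref{eq:grad} and the identity \eqref{eq:euler} are linear in $p$, so they hold with $\bar p$.

\subsection{The training data}\label{sec:data}

\paragraph{Example A}
Let $\sigma$ be ReLU and $n\ge3$. Fix unit vectors $\theta_1,\dots,\theta_n$ in the row space of $W$ with $\theta_i\cdot\theta_j=-1/(n-1)$ for $i\ne j$. For $\varepsilon\ge0$, the data are any points with
\[
|x_j-\theta_j|\le\varepsilon,\qquad |y_j+W\theta_j|\le\varepsilon .
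\]
Let $\Rs=\frac1{2n}\sum_j|y_j|^2=\frac12+O(\varepsilon)$, which is the risk of the zero function.

\paragraph{Example B}
Let $\sigma=|\cdot|$ and $n=2$. Let $\bm e_1,\dots,\bm e_D$ be the standard basis, with $D\geq2$, and let $W=\bm e_D^T$. For $\varepsilon>0$, the data are
\[
x_1=(0,\dots,0,1)^T,\quad y_1=-1,\qquad x_2=(\varepsilon^{-1},0,\dots,0,1)^T,\quad y_2=1 .
\]
Let $\theta_1=\bm e_D$, $\theta_2=\bm e_1$ and $\Rs=1/4$.

\medskip
In both examples $\lambda_n\gtrsim1$ for small $\varepsilon$, by Lemma~\ref{lem:well} below and homogeneity.

\section{The main results}
Every statement about GD paths holds both for the ResNet and for the compositional random feature model.

\begin{theorem}[Optimization]\label{thm:A}
There are constants $c,C>0$ with the following property. Let $L\ge C$, $m\ge1$ and $D\le mL^{1-\gamma}$. With probability at least $1-\exp(-L^c)$ over the initialization, for every data set of Example~A with $\varepsilon\le 1/C$, every GD path satisfies
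\begin{equation}\label{eq:main}
\frac{c}{1+Lt}\le\hR(\Theta_t)-\Rs\le\frac{C}{1+Lt}
\qquad\text{for}\quad 0\le t\le\frac1L\exp\big(\min\{L,1/\varepsilon\}^c\big).
\end{equation}
Throughout this interval, $y_j\cdot f(x_j;\Theta_t)<0$ for every $j$.
\end{theorem}

\begin{theorem}[Scalar output]\label{thm:B}
Under the same conditions and with the same probability, \eqref{eq:main} holds for Example~B.
\end{theorem}

\begin{remark}
The random feature model $Wx+\sum_lWU^{(l)}\sigma(V_0^{(l)}x)$ is the linearization of \eqref{eq:resnet} at $\Theta_0$. By Lemma~\ref{lem:conc}(ii), its risk under GD is at most $e^{-L\lambda_nt}\hR(\Theta_0)$ in both examples.
\end{remark}

The plateau is not caused by a lack of expressive power. Good parameters lie close to the initialization.

\begin{proposition}\label{prop:exist}
In Theorem~\ref{thm:A} let $n=3$. On the same event, there is $U$ with $\sum_l\|U^{(l)}\|_F^2\lesssim1/L$ and $\hR(U,V_0)\lesssim L^{-\gamma/3}+\varepsilon^2$.
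\end{proposition}

In the next two corollaries $\sigma$ is ReLU, $D=2$, $W=I$, $m$ is arbitrary, and $L\ge C$.

\begin{corollary}[Random data]\label{cor:random}
Let the inputs and labels of three samples be independent standard Gaussian vectors. Let $T$ be the first time at which $\hR(\Theta_t)\le1/4$. Then
\[
\PP\big\{LT\ge\exp(\varepsilon^{-c})\big\}\ge c\,\varepsilon^{12}\qquad\text{for }1/L\le\varepsilon\le 1/C .
\]
In particular $\EE\,T\ge\exp(L^{c/2})$.
\end{corollary}

\begin{corollary}[Early stopping]\label{cor:gen}
Let $x$ be uniform on three unit vectors at angles of $120^\circ$, and let $f^*(x)=-x$. Train on $N\ge C$ independent samples. With probability at least $1-\exp(-L^c)-\exp(-N^c)$,
\[
\tfrac12\,\EE_x|f(x;\Theta_t)-f^*(x)|^2>\tfrac12\qquad\text{for all }t\le L^{-1}\exp(\min\{L,N\}^c).
\]
\end{corollary}

Since $x=2\,\EE[g\,\sigma(g\cdot x)]$, each coordinate of $f^*$ has RKHS norm at most $2$.

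\section{Landscape around the collapsing path}
The two examples are treated together. Let $J$ be the set of samples that will collapse, let $n_0=|J|$, and define vectors $p_j^*$ as follows:
\[
\text{A:}\quad J=[n],\ \ p_j^*=\theta_j/n;\qquad\qquad
\text{B:}\quad J=\{1\},\ \ p_1^*=\theta_1,\ \ p_2^*=-\tfrac2\pi\theta_1 .
\]
In both cases $p_j^*=\theta_j/n_0$ for $j\in J$, and $p_i^*\cdot p_j^*<0$ for $i\ne j$. Put
\[
\psi(h)=\sum_jp_j^*\,k_0(\theta_j,h).
\]

\subsection{The restoring force}

\begin{lemma}\label{lem:well}
The matrix $(k_0(\theta_i,\theta_j))_{i,j}$ is positive definite. There are constants $\lambda,\kappa,\eta_0>0$ such that
\[
r_j(\eta):=\psi(\theta_j+\eta)-\lambda\mathbf 1_{j\in J}\,(\theta_j+\eta)
\]
satisfies, for all $\eta\perp\theta_j$ with $|\eta|\le\eta_0$,
\begin{equation}\label{eq:well}
|r_j(\eta)|\lesssim|\eta|,\qquad \kappa|\eta|^2\le-p_j^*\cdot r_j(\eta)\lesssim|\eta|^2 .
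\end{equation}
\end{lemma}

\begin{proof}
Let $\theta$ be a unit vector and $\alpha$ its angle with $h$. For ReLU, $k_0(\theta,h)=|h|F(\alpha)/(2\pi)$, where $F(\alpha)=\sin\alpha+(\pi-\alpha)\cos\alpha$ \cite{CS}. The kernel of $|\cdot|$ is four times this, minus $\theta\cdot h$.

In Example A the matrix has diagonal entries $1/2$ and a common off-diagonal entry $k\in(0,1/2)$. Since $\sum_i\theta_i=0$, we get $\psi(\theta_j)=\lambda\theta_j$ with $\lambda=(1/2-k)/n$. In Example B the entries are $1$ and $2/\pi$. So $\psi(\theta_1)=\lambda\theta_1$ with $\lambda=1-4/\pi^2$, and $\psi(\theta_2)=0$. In both cases the matrix is positive definite and $r_j(0)=0$. The first bound follows because $\psi$ is Lipschitz.

For the second bound, write
\[
p_j^*\cdot r_j(\eta)=\sum_i(p_i^*\cdot p_j^*)\big[k_0(\theta_i,\theta_j+\eta)-k_0(\theta_i,\theta_j)\big].
\]
Its gradient on $\theta_j^\perp$ vanishes at $\eta=0$. Indeed, in Example A the gradient is a multiple of the projection of $\sum_{i\ne j}\theta_i=-\theta_j$ on $\theta_j^\perp$, and in Example B each term is even in $\eta$. The identities $F+F''=2\sin\alpha$ and $F+F'\cot\alpha=\sin\alpha$ give
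\[
\nabla_h^2k_0(\theta,h)=c_\sigma\frac{\sin\alpha}{|h|}\,(P_h+vv^T).
\]
Here $c_\sigma\in\{1/(2\pi),2/\pi\}$, $P_h$ is the projection on $h^\perp$, and $v$ is the unit vector along $P_h\theta$. This Hessian extends continuously by zero to $\alpha=0$. So at $h=\theta_j$ the term $i=j$ has zero Hessian, and each term $i\ne j$ has a negative definite Hessian on $\theta_j^\perp$. The modulus of continuity of these Hessians does not depend on $D$, and Taylor's formula finishes the proof.
\end{proof}

\subsection{Grouping the layers}
A single layer may contain only one neuron, so layers have to be averaged. Set
\[
\nu=L^{-\gamma/6},\qquad \mu=\nu^{1/10}+\sqrt\varepsilon .
\]
By taking $C$ large in the theorems, we may assume that $\mu$ is below any given constant.

Split the layers into consecutive \emph{windows} $b=0,\dots,M-1$, with lengths in $[w,2w)$ for $w=\lceil\nu^2L\rceil$. Split each window into consecutive \emph{cells}, with lengths in $[\ell,2\ell)$ for $\ell=\lceil\nu^{-1/4}/m\rceil$. Then:
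\begin{itemize}
\item every window has at least $m\nu^2L\ge D\nu^{-4}$ neurons;
\item every cell has at least $\nu^{-1/4}$ neurons;
\item a cell with more than one layer has at most $4\nu^{-1/4}$ neurons.
\end{itemize}
For a window or cell $I$, let $L_I$ be its length and $\omega_I=L_I/L$ its \emph{weight}. For windows, $\omega_b\asymp\nu^2$. Let $V_I$ be the vertical stack of the $V^{(l)}$ with $l\in I$, let $V_{0,I}$ be its initial value, and put
\[
\Phi_I(h)=L_I^{-1/2}\sigma(V_{0,I}h).
\]

\begin{lemma}\label{lem:conc}
With probability at least $1-\exp(-L^c)$, the following hold for every window $b$, every cell $I$ and all unit vectors $h,h'$.
\begin{enumerate}
\item[(i)] $\|V_{0,b}\|_2\le2\sqrt{L_b}$. In particular $\Phi_b$ is $2$-Lipschitz.
\item[(ii)] $|\Phi_b(h)\cdot\Phi_b(h')-k_0(h,h')|\lesssim\nu$.
\item[(iii)] At most $C\sqrt\nu\,mL_b$ entries of $V_{0,b}h$ have absolute value at most $\sqrt{\nu/m}$.
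\item[(iv)] $|\Phi_I(\theta_i)\cdot\Phi_I(\theta_j)-k_0(\theta_i,\theta_j)|\le\nu^{1/10}$ for all $i,j$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:conc}. From now on we work on this event, and the argument is deterministic.

For families $X=(X^{(l)})$ and $Y=(Y^{(l)})$ of $D\times m$ matrices, let $\ip XY=L^{-1}\sum_l\ip{X^{(l)}}{Y^{(l)}}_F$, with norm $\|X\|$. Let $X_I$ be $L_I^{-1/2}$ times the horizontal stack of the $X^{(l)}$ with $l\in I$. Then $\ip XY=\sum_I\omega_I\ip{X_I}{Y_I}_F$, whether $I$ runs over windows or over cells. Define
\[
A^{(l)}=LU^{(l)},\qquad \Psi^{(l)}=\sum_jp_j^*\,\sigma(V_0^{(l)}\theta_j)^T .
\]
Thus $\Psi_I=\sum_jp_j^*\Phi_I(\theta_j)^T$. Since $\sum_jp_j^*\cdot\psi(\theta_j)=\lambda$, Lemma~\ref{lem:conc} gives, for windows $b$ and cells $I$,
\begin{align}
\Psi_b\Phi_b(h)&=\psi(h)+O(\nu|h|),&\|\Psi_b\|_F^2&=\lambda+O(\nu),\label{eq:Psib}\\
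\Psi_I\Phi_I(\theta_j)&=\psi(\theta_j)+O(\mu),&\|\Psi_I\|_F^2&=\lambda+O(\mu).\label{eq:PsiI}
\end{align}

The next lemma says that a window acts like one wide block.

\begin{lemma}\label{lem:window}
Suppose that $\omega_b\|A_b\|_F\lesssim\nu$ and $\|V_b-V_{0,b}\|_F\le1$. Let $h$ be the state entering window $b$, $h^+$ the state leaving it, and $s$ the stack of the pre-activations in it. Then
\begin{equation}\label{eq:winfwd}
|s-V_{0,b}h|\lesssim\nu\sqrt{L_b}\,|h|,\qquad
h^+=h+\omega_b\big(A_b\Phi_b(h)+O(\nu\|A_b\|_F|h|)\big).
\end{equation}
For levels $l\le l'$ in the window, both ends included, and any solution $p$ of the recursion in \eqref{eq:back} between them,
\begin{equation}\label{eq:winback}
|h^{(l)}-h|\lesssim\nu|h|,\qquad |p^{(l)}-p^{(l')}|\lesssim\omega_b\|A_b\|_F\,|p^{(l')}|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf U$ be the horizontal stack of the $U^{(l)}$ in the window, so that $\sqrt{L_b}\,\mathbf U=\omega_bA_b$. Put $\delta=\|V_b\|_2\|\mathbf U\|_F$. Then $\delta\le3\omega_b\|A_b\|_F\le1/2$. Let $T$ be the strictly block-lower-triangular part of $V_b\mathbf U$, so that $\|T\|_2\le\|V_b\mathbf U\|_F\le\delta$.

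The forward pass reads $s=V_bh+T\sigma(s)$. Therefore
\[
|s|\le2\|V_b\|_2|h|,\qquad |s-V_bh|\le2\delta\|V_b\|_2|h|,\qquad |h^{(l)}-h|\le\|\mathbf U\|_F|s|\le2\delta|h|.
\]
Also $\|V_b-V_{0,b}\|_2\le1\le\nu\sqrt{L_b}$. Together with $h^+=h+\mathbf U\sigma(s)$, this gives the forward estimates.

For the backward estimate, restrict all matrices to the layers $l\le i<l'$. The stack $z$ of the vectors $\Sigma^{(i)}(U^{(i)})^Tp^{(i+1)}$ solves $z=\Sigma(\mathbf U^Tp^{(l')}+T^Tz)$, where $\|\Sigma\|_2\le1$. Hence $|z|\le2\|\mathbf U\|_F|p^{(l')}|$, and $|p^{(l)}-p^{(l')}|\le\|V_b\|_2|z|\le2\delta|p^{(l')}|$.
\end{proof}

\subsection{The slow time and the energy}
Define
\[
a=\Big(\frac1{n_0}\sum_{j\in[n]}|f_j-y_j|^2\Big)^{1/2},\qquad
a_*=\Big(\frac1{n_0}\sum_{j\in J}|y_j|^2\Big)^{1/2},\qquad Z=a-a_* .
\]
Then $\hR-\Rs=\frac{n_0}{2n}Z(a+a_*)$. At $t=0$ we have $a=2+O(\varepsilon)$ and $Z=1+O(\varepsilon)$. By \eqref{eq:dissip}, $a$ does not increase, so $a\asymp1$ as long as $Z>0$. On this time interval we use the slow time $\tau$ given by
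\begin{equation}\label{eq:tau}
\frac{d\tau}{dt}=\frac{n_0}{n}LaZ,\qquad\tau(0)=0 .
\end{equation}
We write $\bt=1+\tau$, and a prime on a time-dependent quantity denotes $d/d\tau$. Equations \eqref{eq:grad} and \eqref{eq:dissip} become
\begin{gather}
G^{(l)}:=(A^{(l)})'=-\frac1{n_0aZ}\sum_j\bar p_j^{(l+1)}\sigma(s_j^{(l)})^T,\label{eq:G}\\
(\ln Z)'=-L|\Theta'|^2\le-\|G\|^2.\label{eq:logZ}
\end{gather}
The collapsing path is $A=-\tau\Psi$. We measure the deviation from it by
\begin{equation}\label{eq:defs}
B=A+\tau\Psi,\qquad \Delta=B'=G+\Psi,\qquad E=\ln Z-\ip A\Psi .
\end{equation}

Let $h_{jb}$ be the state of sample $j$ entering window $b$, and let $h_{jM}=h_j^{(L)}$.

\begin{definition}
A point of a GD path is \emph{in the tube} if
\[
Z>0,\qquad \bt\le\mu^{-1/2},\qquad\|B\|\le1,\qquad\|V-V_0\|_F\le1,
\]
and, for all $j\in[n]$ and $0\le b\le M$,
\[
h_{jb}=\rho_{jb}(\theta_j+\eta_{jb})\quad\text{with}\quad\rho_{jb}>0,\quad\eta_{jb}\perp\theta_j,\quad|\eta_{jb}|\le\eta_0 .
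\]
\end{definition}

Here $\eta_0\le1$ is the constant of Lemma~\ref{lem:well}. It will be decreased once, in the proof of Proposition~\ref{prop:grad}, and no implied constant depends on it. Put $|\eta_b|^2=\sum_j|\eta_{jb}|^2$ and $\|\eta\|^2=\sum_{b<M}\omega_b|\eta_b|^2$. In the tube,
\begin{equation}\label{eq:small}
\omega_b\|A_b\|_F\lesssim\omega_b(\tau+\|B_b\|_F)\le\omega_b\tau+\sqrt{\omega_b}\,\|B\|\lesssim\nu ,
\end{equation}
so Lemma~\ref{lem:window} applies to every window.

\subsection{Forward stability}
We first show that the energy controls the angles.

\begin{proposition}\label{prop:fwd}
There is a constant $C_1$ such that, in the tube,
\begin{equation}\label{eq:coercive}
H:=E+C_1\Big(\frac{\|B\|^2}{\bt}+\mu\bt\Big)\ \gtrsim\ \bt\|\eta\|^2+\frac{\|B\|^2}{\bt}+\mu\bt .
\end{equation}
Moreover,
\begin{equation}\label{eq:sup}
\max_{j,b}|\eta_{jb}|^2\lesssim H+\|B\| .
\end{equation}
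\end{proposition}

\begin{proof}
\emph{Step 1: one window.} By \eqref{eq:winfwd}, \eqref{eq:Psib} and homogeneity, $h_{j,b+1}=\rho_{jb}(\theta_j+\eta_{jb}+\omega_bu_{jb})$, where
\begin{equation}\label{eq:u}
u_{jb}=-\tau\psi(\theta_j+\eta_{jb})+B_b\Phi_b(\theta_j+\eta_{jb})+O\big(\nu(\tau+\|B_b\|_F)\big).
\end{equation}
We have $|u_{jb}|\lesssim\tau+\|B_b\|_F$, so $\omega_b|u_{jb}|\lesssim\nu$ by \eqref{eq:small}. Separating the component along $\theta_j$ gives
\begin{equation}\label{eq:polar}
\frac{\rho_{j,b+1}}{\rho_{jb}}=1+\omega_b\,\theta_j\cdot u_{jb},\qquad
\eta_{j,b+1}-\eta_{jb}=\omega_b\,\frac{u_{jb}-(\theta_j\cdot u_{jb})(\theta_j+\eta_{jb})}{1+\omega_b\,\theta_j\cdot u_{jb}} .
\end{equation}
The last numerator does not change when a multiple of $\theta_j+\eta_{jb}$ is added to $u_{jb}$. So the first bound in \eqref{eq:well} yields
\begin{equation}\label{eq:deta}
|\eta_{j,b+1}-\eta_{jb}|\lesssim\omega_b\big(\tau|\eta_{jb}|+\|B_b\|_F+\nu\tau\big),\qquad|\eta_{j0}|\lesssim\varepsilon .
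\end{equation}
In Example B we have $\theta_2\cdot\psi\equiv0$. Hence $|\theta_2\cdot u_{2b}|\lesssim\|B_b\|_F+\nu\tau$, and \eqref{eq:polar} gives
\begin{equation}\label{eq:rho2}
\rho_{2b}\asymp\rho_{20}=1/\varepsilon\qquad\text{for all }b .
\end{equation}

\emph{Step 2: summing over windows.} Let $g_{jb}=n_0^{-1}\ln\rho_{jb}$ for $j\in J$, and $g_{jb}=p_j^*\cdot\eta_{jb}$ for $j\notin J$. By \eqref{eq:polar},
\[
g_{j,b+1}-g_{jb}=\omega_b\,p_j^*\cdot u_{jb}+\omega_b\,O\big(\|B_b\|_F|\eta_b|+\nu(\tau+\|B_b\|_F)\big).
\]
For $j\notin J$ this uses $p_2^*\perp\theta_2$ and the bound on $\theta_2\cdot u_{2b}$. By \eqref{eq:well} and the Lipschitz bound on $\Phi_b$,
\begin{align*}
-\sum_jp_j^*\cdot\psi(\theta_j+\eta_{jb})&\ge-\lambda+\kappa|\eta_b|^2,\\
\sum_jp_j^*\cdot B_b\Phi_b(\theta_j+\eta_{jb})&=\ip{B_b}{\Psi_b}_F+O(\|B_b\|_F|\eta_b|).
\end{align*}
Also, by \eqref{eq:Psib},
\begin{equation}\label{eq:APsi}
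\ip A\Psi=-\lambda\tau+\ip B\Psi+O(\nu\tau).
\end{equation}
Inserting \eqref{eq:u} and summing over $j$ and $b$, we obtain
\begin{equation}\label{eq:sumg}
\sum_j(g_{jM}-g_{j0})\ge\ip A\Psi+\kappa\tau\|\eta\|^2-C\|B\|\|\eta\|-C\nu\bt .
\end{equation}

\emph{Step 3: the two ends.} In both examples $g_{j0}=O(\varepsilon)$. We claim that $\ln Z\ge\sum_jg_{jM}-C\varepsilon$.

In Example A, $W^TW\theta_j=\theta_j$, and so
\begin{equation}\label{eq:sign}
-y_j\cdot f_j=\rho_{jM}(1+O(\varepsilon)).
\end{equation}
The Cauchy--Schwarz inequality gives
\[
aa_*\ge\frac1n\sum_j(y_j-f_j)\cdot y_j=a_*^2-\frac1n\sum_jy_j\cdot f_j .
\]
Hence $Z\ge(1-C\varepsilon)\frac1n\sum_j\rho_{jM}$, and the claim follows from the concavity of the logarithm.

In Example B, $Z\ge f_1=\rho_{1M}$. Since $|f_2-1|\le a\le2$, \eqref{eq:rho2} gives $g_{2M}=-\frac2\pi f_2/\rho_{2M}=O(\varepsilon)$. The claim follows again.

Combining the claim with \eqref{eq:sumg},
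\begin{equation}\label{eq:Elow}
E\ge\kappa\tau\|\eta\|^2-C\|B\|\|\eta\|-C\mu\bt .
\end{equation}

\emph{Step 4: conclusion.} For $\tau\ge1$, \eqref{eq:coercive} follows from \eqref{eq:Elow} by Young's inequality, if $C_1$ is large. For $\tau\le1$, the discrete Gronwall inequality applied to \eqref{eq:deta} gives $\|\eta\|\lesssim\|B\|+\mu$. Then $\|\eta\|^2+\|B\|\|\eta\|\lesssim\|B\|^2+\mu$, and \eqref{eq:Elow} again implies \eqref{eq:coercive}.

Each increment in \eqref{eq:deta} is $O(\nu)$, and their sum is $O(\bt)$. Summing the increments of $|\eta_{jb}|^2$ therefore gives
\[
|\eta_{jb}|^2\lesssim\varepsilon^2+\tau\|\eta\|^2+\|B\|+\nu\bt .
\]
With \eqref{eq:coercive}, this proves \eqref{eq:sup}.
\end{proof}

\subsection{Bounding the gradients}
In the tube, the backward pass can amplify errors by a factor exponential in $\tau$, so we do not try to bound $\Delta$. We only show that its component along $\Psi$ is of second order.

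\begin{proposition}\label{prop:grad}
At almost every time at which the path is in the tube,
\[
\ip\Delta\Psi\le C\big(\|\eta\|\|\Delta\|+\|\eta\|^2+\mu(1+\|\Delta\|)\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: features of a cell.} Let $I$ be a cell in window $b$, and let $s_{jI}$ be the stack of the pre-activations of sample $j$ in $I$. Define
\begin{align*}
F_{jI}&=\frac{\sigma(s_{jI})}{\rho_{jb}\sqrt{L_I}},&
d_I&=|\eta_b|+\sum_j|F_{jI}-\Phi_I(\theta_j)|,\\
r_{jI}&=\Psi_IF_{jI}-\lambda\mathbf 1_{j\in J}\,(\theta_j+\eta_{jb}),&
\xi_I&=\sum_jp_j^*\cdot r_{jI}.
\end{align*}
By \eqref{eq:winfwd}, Lemma~\ref{lem:conc}(i) and \eqref{eq:PsiI},
\begin{equation}\label{eq:d}
\sum_{I\subset b}\omega_Id_I^2\lesssim\omega_b(|\eta_b|^2+\nu^2),\qquad |r_{jI}|+|\xi_I|\lesssim d_I+\mu .
\end{equation}
Adding up the cells of a window, and using \eqref{eq:winfwd} and \eqref{eq:Psib}, we get
\[
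\sum_{I\subset b}\omega_I\Psi_IF_{jI}=\frac1{L\rho_{jb}}\sum_{l\in b}\Psi^{(l)}\sigma(s_j^{(l)})=\omega_b\big(\psi(\theta_j+\eta_{jb})+O(\nu)\big).
\]
So the second bound in \eqref{eq:well} gives
\begin{equation}\label{eq:xi}
\Big|\sum_I\omega_I\xi_I\Big|\lesssim\|\eta\|^2+\nu .
\end{equation}

\emph{Step 2: most cells are good.} By Lemmas~\ref{lem:well} and \ref{lem:conc}(iv), there is a constant $d_0>0$ such that, whenever $d_I\le d_0$, all singular values of the matrix $(F_{1I},\dots,F_{nI})$ are $\asymp1$. Call a cell \emph{good} if $d_I\le d_0$ and if it either consists of one layer or contains no vanishing pre-activation of any sample. Call it \emph{bad} otherwise.

Fix $j$ and $b$, and write $h=h_{jb}$. At a vanishing entry of the stacked pre-activation $s$, either $V_{0,b}h/|h|$ has absolute value at most $\sqrt{\nu/m}$, or $(s-V_{0,b}h)/|h|$ has absolute value greater than $\sqrt{\nu/m}$. By Lemma~\ref{lem:conc}(iii) there are $O(\sqrt\nu\,mL_b)$ entries of the first kind. By \eqref{eq:winfwd} there are $O(\nu mL_b)$ of the second kind. Each spoils at most one cell, which has at most $4\nu^{-1/4}$ neurons. Together with \eqref{eq:d} and Markov's inequality, this gives
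\begin{equation}\label{eq:bad}
\sum_{\text{bad }I\subset b}\omega_I\lesssim\omega_b\big(|\eta_b|^2+\nu^{1/4}\big)\le\omega_b\big(|\eta_b|^2+\mu^2\big).
\end{equation}
We fix $\eta_0$ so small that good cells carry at least half of the weight of every window.

\emph{Step 3: good cells.} Let $I\subset b$ be good, and let $l'$ be the level at which the state leaves $I$. Put
\[
q_{jI}=\frac{\rho_{jb}\,\bar p_j^{(l')}}{n_0aZ},\qquad |q_I|=\sum_j|q_{jI}| .
\]
For $l\in I$ we have $|\bar p_j^{(l+1)}-\bar p_j^{(l')}|\lesssim\nu|\bar p_j^{(l')}|$. This is trivial if $I$ has one layer. Otherwise the matrices $\Sigma_j^{(l)}$ in $I$ are unique, so $\bar p_j$ solves the recursion in \eqref{eq:back} there, and \eqref{eq:winback} applies. By \eqref{eq:G},
\begin{equation}\label{eq:GI}
G_I=-\sum_jq_{jI}F_{jI}^T+O(\nu|q_I|),\qquad
\Delta_I=-\sum_j(q_{jI}-p_j^*)F_{jI}^T+O(d_I+\nu|q_I|),
\end{equation}
with errors measured in the Frobenius norm. The lower bound on the singular values now gives
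\begin{equation}\label{eq:q}
\sum_j|q_{jI}-p_j^*|\lesssim\|\Delta_I\|_F+d_I+\nu,\qquad |q_I|\lesssim1+\|\Delta_I\|_F .
\end{equation}
By \eqref{eq:winback}, $h_j^{(l')}=\rho_{jb}(\theta_j+\eta_{jb}+O(\nu))$. So Euler's identity \eqref{eq:euler} yields
\[
\sum_{j\in J}q_{jI}\cdot(\theta_j+\eta_{jb})=\chi+O(\nu|q_I|),\qquad
\chi:=\frac1{n_0aZ}\sum_{j\in J}(f_j-y_j)\cdot f_j .
\]
Using this with \eqref{eq:PsiI} and \eqref{eq:GI}, and then \eqref{eq:d} and \eqref{eq:q}, we find
\begin{align*}
\ip{\Delta_I}{\Psi_I}_F
&=\|\Psi_I\|_F^2-\sum_jq_{jI}\cdot\Psi_IF_{jI}+O(\nu|q_I|)\\
&=\lambda(1-\chi)-\xi_I-\sum_j(q_{jI}-p_j^*)\cdot r_{jI}+O(\mu+\nu|q_I|)\\
&\le\lambda(1-\chi)-\xi_I+C\big(d_I\|\Delta_I\|_F+d_I^2+\mu(1+\|\Delta_I\|_F)\big).
\end{align*}

\emph{Step 4: bad cells.} For a bad cell, \eqref{eq:PsiI} and \eqref{eq:d} give
\[
\ip{\Delta_I}{\Psi_I}_F\le-\xi_I+C(\|\Delta_I\|_F+d_I+\mu).
\]
By \eqref{eq:d}, \eqref{eq:bad} and the Cauchy--Schwarz inequality,
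\[
\sum_{\text{bad }I}\omega_I(\|\Delta_I\|_F+d_I+\mu)\lesssim(\|\eta\|+\mu)(\|\Delta\|+\|\eta\|+\mu).
\]
Summing over all cells and using \eqref{eq:xi}, we arrive at
\[
\ip\Delta\Psi\le\lambda\max\{1-\chi,0\}+C\big(\|\eta\|\|\Delta\|+\|\eta\|^2+\mu(1+\|\Delta\|)\big).
\]

\emph{Step 5: the term $1-\chi$.} In Example A,
\[
\frac1n\sum_j(f_j-y_j)\cdot f_j=a^2+\frac1n\sum_j(f_j-y_j)\cdot y_j\ge a^2-aa_*=aZ .
\]
So $\chi\ge1$, and the proof is complete in this case.

In Example B let $e=f_2-y_2$, so that $|e|\le2$. Since $a\ge f_1+1$, we have $aZ=a^2-a\le(f_1+1)f_1+e^2$. Hence
\[
1-\chi\le\frac{2|e|}{aZ}.
\]
Take a final run of windows with total weight between $\mu$ and $2\mu$. Over this run,
\[
\sum_b\omega_b\|A_b\|_F\lesssim\mu\tau+\sqrt\mu\,\|B\|\lesssim\sqrt\mu .
\]
By \eqref{eq:winback}, for every choice of subgradients, $p_2^{(l)}$ stays within $|e|/2$ of $p_2^{(L)}=e\,\bm e_D$ throughout the run. The same is then true of $\bar p_2^{(l)}$. By \eqref{eq:rho2} and \eqref{eq:q}, every good cell $I$ of the run satisfies
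\[
\frac{|e|}{aZ}\lesssim\varepsilon|q_{2I}|\lesssim\varepsilon(1+\|\Delta_I\|_F).
\]
These cells have total weight at least $\mu/2$, so one of them has $\|\Delta_I\|_F\le\sqrt{2/\mu}\,\|\Delta\|$. Since $\varepsilon\le\mu^2$, we conclude that $1-\chi\le C\mu(1+\|\Delta\|)$.
\end{proof}

\section{Optimization}

\paragraph{Proof of Theorems~\ref{thm:A} and \ref{thm:B}}
While the path is in the tube, $H$ is absolutely continuous. By \eqref{eq:logZ} and \eqref{eq:defs},
\[
E'\le-\|G\|^2-\ip G\Psi=-\|\Delta\|^2+\ip\Delta\Psi .
\]
Also $(\|B\|^2/\bt)'\le2\|B\|\|\Delta\|/\bt$. Proposition~\ref{prop:grad} and Young's inequality give
\begin{align*}
H'&\le-\|\Delta\|^2+C\Big(\|\eta\|+\frac{\|B\|}{\bt}+\mu\Big)\|\Delta\|+C(\|\eta\|^2+\mu)\\
&\le C\Big(\|\eta\|^2+\frac{\|B\|^2}{\bt^2}+\mu\Big).
\end{align*}
By \eqref{eq:coercive}, there is a constant $C_2\ge1$ such that $H'\le C_2H/\bt$. At $\tau=0$ we have $A=B=0$ and $\ln Z=O(\varepsilon)$, so $H\lesssim\mu$. Consequently, for as long as the path has stayed in the tube,
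\begin{equation}\label{eq:H}
H\lesssim\mu\,\bt^{\,C_2}.
\end{equation}

Define $\tau_*$ by $1+\tau_*=\mu^{-1/(2C_2+2)}$. Let $t_0$ be the supremum of the times $t$ such that, on $[0,t]$, the path is in the tube and $\tau<\tau_*$. On $[0,t_0)$, \eqref{eq:H} gives $\bt H\lesssim\sqrt\mu$. By Proposition~\ref{prop:fwd},
\begin{equation}\label{eq:improve}
\|B\|\lesssim\mu^{1/4},\qquad\max_{j,b}|\eta_{jb}|\lesssim\mu^{1/8},\qquad|E|\lesssim1 .
\end{equation}
By \eqref{eq:APsi}, $\ln Z=E+\ip A\Psi=-\lambda\tau+O(1)$. Then \eqref{eq:logZ} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:V}
\|V-V_0\|_F^2\le\tau\int_0^\tau|\Theta'|^2=\frac\tau L\ln\frac{Z(0)}{Z(\tau)}\lesssim\frac{\bt^2}L\le L^{-1/2}.
\end{equation}
Finally $Z\gtrsim e^{-\lambda\tau_*}$, and $\rho_{jb}\ge2^{-M}\rho_{j0}$ by \eqref{eq:polar}. For small $\mu$, these bounds together with \eqref{eq:improve} and \eqref{eq:V} show that every condition defining the tube holds with a uniform margin on $[0,t_0)$. Moreover $d\tau/dt$ is bounded below there, so $t_0<\infty$. By continuity, $\tau(t_0)=\tau_*$.

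On $[0,t_0]$, equation \eqref{eq:tau} reads $d\tau/dt\asymp Le^{-\lambda\tau}$. Hence $e^{\lambda\tau}\asymp1+Lt$, and
\[
\hR(\Theta_t)-\Rs\asymp Z\asymp\frac1{1+Lt},\qquad 1+Lt_0\asymp e^{\lambda\tau_*}.
\]
Since $1/\mu\ge\frac12\min\{L^{\gamma/60},\varepsilon^{-1/2}\}$, we have $Lt_0\ge\exp(\min\{L,1/\varepsilon\}^c)$ for a small $c$, once $L$ and $1/\varepsilon$ are large. This proves \eqref{eq:main}. The last assertion of Theorem~\ref{thm:A} follows from \eqref{eq:sign}. \qed

\paragraph{Proof of Proposition~\ref{prop:exist}}
Let $v_1,v_2$ be an orthonormal basis of the plane of the $\theta_j$, and let $\Omega=v_2v_1^T-v_1v_2^T$. Take $A^{(l)}=2\pi\Omega(V_0^{(l)})^T$. Since $\sigma(s)-\sigma(-s)=s$,
\[
A_b=2\pi\sum_{i=1}^2\Omega v_i\,\big(\Phi_b(v_i)-\Phi_b(-v_i)\big)^T .
\]
So $\|A_b\|_F\lesssim1$ and $\sum_l\|U^{(l)}\|_F^2=\|A\|^2/L\lesssim1/L$. Because $k_0(v,h)-k_0(-v,h)=v\cdot h/2$, Lemmas~\ref{lem:conc}(ii) and \ref{lem:window} give
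\[
h^+=h+\omega_b\big(\pi\Omega h+O(\nu|h|)\big).
\]
This is a perturbed Euler scheme with steps $\omega_b\lesssim\nu^2$ that sum to one. Hence $h_j^{(L)}=e^{\pi\Omega}x_j+O(\nu)=-\theta_j+O(\nu+\varepsilon)$. \qed

\paragraph{Proof of Corollary~\ref{cor:random}}
Apply Theorem~\ref{thm:A} with $n=3$ and $\gamma=1/2$. The data form a standard Gaussian vector in $\RR^{12}$, independent of $V_0$. They satisfy the conditions of Example A with probability at least $c\varepsilon^{12}$. In that case $\Rs>1/4$, so on the event of the theorem $LT\ge\exp(\varepsilon^{-c})$. The bound on $\EE\,T$ follows by taking $\varepsilon=1/L$. \qed

\section{Generalization}

\paragraph{Proof of Corollary~\ref{cor:gen}}
Let $\pi_j$ be the frequency of $\theta_j$ in the sample. By positive homogeneity, the empirical risk and the set $\mathcal D(\Theta)$ coincide with those of the three-point data set
\[
x_j=\sqrt{3\pi_j}\,\theta_j,\qquad y_j=-\sqrt{3\pi_j}\,\theta_j .
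\]
By Hoeffding's inequality, with probability at least $1-6\exp(-c\sqrt N)$, this is an instance of Example A with $\varepsilon=N^{-1/4}$. Theorem~\ref{thm:A} then gives $\theta_j\cdot f(\theta_j;\Theta_t)>0$ for all $j$ on the stated interval, after decreasing $c$. Hence $|f(\theta_j;\Theta_t)+\theta_j|>1$ for all $j$. \qed

\section{Conclusion}
A well-conditioned kernel, a linear target and unlimited depth and block width do not guarantee that GD trains a ResNet in polynomial time. A convergence theorem with a polynomial rate must therefore use something more, such as a long skip-connection, a scaled readout, or a condition on the labels. By Corollary~\ref{cor:random}, assuming that the data are generic is not enough. For large $L$, a bound that holds with probability $1-\delta$ over Gaussian data must allow time $L^{-1}\exp(\delta^{-c})$.

The lower bounds concern the continuous-time dynamics. A fixed step size or mini-batch noise may shorten the plateau. We have not optimized the exponent $c$, and we have not proved an upper bound on the escape time. The proof uses a sample whose state is parallel to its back-propagated signal, together with other samples that supply the restoring force. It remains open whether a comparable trap exists for ReLU with scalar output and normalized inputs.

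\appendix
\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
The standard inequalities used here can be found in \cite{Ver}. A window has $Q=mL_b\ge D\nu^{-4}$ neurons, and $\sqrt m\,V_{0,b}$ is a $Q\times D$ standard Gaussian matrix. Its operator norm exceeds $\sqrt Q+\sqrt D+\sqrt Q/2$ with probability at most $2e^{-Q/8}$. This gives (i).

For fixed unit vectors $h,h'$ and a window or cell $I$, the product $\Phi_I(h)\cdot\Phi_I(h')$ is an average of $mL_I$ independent copies of $\sigma(g\cdot h)\sigma(g\cdot h')$. These have bounded sub-exponential norm. By Bernstein's inequality, for $0<u\le1$,
\begin{equation}\label{eq:bern}
\PP\big\{|\Phi_I(h)\cdot\Phi_I(h')-k_0(h,h')|>u\big\}\le2\exp(-cu^2mL_I).
\end{equation}
For a cell, take $u=\nu^{1/10}$. The right-hand side is then at most $2\exp(-c\nu^{-1/20})$, which gives (iv).

Let $\mathcal N_\nu$ be a $\nu$-net of the unit sphere with at most $(3/\nu)^D$ points. For a window, apply \eqref{eq:bern} with $u=\nu$ to all pairs of points of $\mathcal N_\nu$. The total failure probability is at most $2(3/\nu)^{2D}\exp(-cD\nu^{-2})$, which is at most $\exp(-c\nu^{-2}/2)$ for small $\nu$. By (i), both $\Phi_b(h)\cdot\Phi_b(h')$ and $k_0(h,h')$ are $4$-Lipschitz in each argument on the sphere. This gives (ii).

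For a fixed $h'\in\mathcal N_\nu$, each entry of $V_{0,b}h'$ has absolute value at most $2\sqrt{\nu/m}$ with probability at most $2\sqrt\nu$. By Hoeffding's inequality, there are at most $3\sqrt\nu\,Q$ such entries for every $h'\in\mathcal N_\nu$, except with probability $(3/\nu)^De^{-2\nu Q}\le\exp(-\nu^{-3})$. If $|h-h'|\le\nu$, then by (i) at most $4\nu Q$ entries of $V_{0,b}(h-h')$ exceed $\sqrt{\nu/m}$ in absolute value. This gives (iii).

There are at most $L$ windows and at most $L$ cells, and $\nu^{-1/20}=L^{\gamma/120}$. A union bound completes the proof. \qed

\end{document}
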